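# The Approximation Ratio of Greedy $k$-means++ in Low Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy $k$-means++ draws $\ell$ candidate centers in each step and keeps the one that lowers the cost most. Its expected approximation ratio is known to be $O(\ell^3\log^3k)$, and this is nearly tight when the dimension is unrestricted. We determine the ratio in every fixed dimension: for $2\le \ell\le k^{0.1}$ it is $\Theta(\ell^2\log^2k)$. The upper bound is $2^{O(\nu)}\ell^2\log^2k$ for all $\ell\ge2$ and all data of doubling dimension $\nu$. Its proof charges a redundant center to a candidate that lost to it, and uses low dimension to control the improvement that such a center draws from distant points. The matching lower bound holds on the real line. In $\mathbb R^d$, the ratio is of order $\ell^2\log^2k\cdot\min\{\ell\log k,\,2^{\Theta(d)}\}$, so the cubic worst case first appears in dimension $\Theta(\log(\ell\log k))$.

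## 1 Introduction

The $k$-means++ algorithm samples each new center with probability proportional to its squared distance from the earlier ones. It has expected approximation ratio $\Theta(\log k)$ [Arthur and Vassilvitskii, 2007]. The version implemented in scikit-learn is greedy: it samples $\ell=\lfloor2+\ln k\rfloor$ candidates and keeps the best [Pedregosa et al., 2011]. Arthur and Vassilvitskii proposed the greedy variant and asked what it guarantees.

Choosing the best candidate can hurt. A rarely sampled point may give a large immediate improvement and still be a poor center, and selection favors such points. Write $M=\ell(1+\ln k)$. Grunau et al. [2023a] proved that the ratio is $O(M^3)$ and, for $\ell\le k^{0.1}$, that it is $\Omega(M^3/\log^2M)$.

Their lower bound places no restriction on the dimension. For plain $k$-means++, restricting the dimension does not help, since the logarithmic loss occurs in the plane [Bhattacharya et al., 2016]. To our knowledge, the corresponding question for the greedy algorithm has been open, with no worst-case guarantee better than $O(M^3)$ even on the line.

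We show that low dimension removes exactly one factor of $M$. Two factors come from placing a poor first center in an optimal cluster, and both survive on the line. The third comes from spending another center on the same cluster. That center must beat the other candidates, so the choice is costly only if the center also helps many distant points. In low dimension, many of those points are close to one another, and one of them is likely to be chosen first.

Our contributions are:

1. We prove an expected ratio of $2^{O(\nu)}M^2$ in doubling dimension $\nu$, for all $k$ and all $\ell\ge2$.
2. We construct instances on the line with ratio $\Omega(M^2)$ for $2\le\ell\le k^{0.1}$. For the scikit-learn value of $\ell$, the ratio in fixed dimension is therefore $\Theta(\log^4k)$, where the previous guarantee was $O(\log^6k)$.
3. We extend the lower bound to $\Omega(M^2\min\{M,e^{d/32}\})$ in $\mathbb R^d$. Thus the exponential dependence on dimension is necessary until the ratio reaches order $M^3$.

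## 2 Related Work

**Sampling one candidate.** Makarychev et al. [2020] improved the constant in the analysis of $k$-means++, and Reddy [2026] determines its exact ratio. Brunsch and Röglin [2013] raised the question of better guarantees in low dimension, which Bhattacharya et al. [2016] answered negatively. Grunau et al. [2023b] and Shah [2026] allow small multiplicative perturbations of the sampling probabilities. These results do not cover greedy selection, which can multiply one probability by nearly $\ell$ and make another nearly zero. Our final potential function adapts the one in the exposition of Dasgupta [2013].

**Upper bounds for the greedy rule.** The closest work is Grunau et al. [2023a]. They show that an optimal cluster supplies $O(M^2)$ candidates in expectation before it is served. They then lose another factor of $M$ to steps that revisit a cluster. Lemma 4.2 is a version of their first result for arbitrary small sets, and we prove it along their lines. Our improvement is a new treatment of the revisiting steps.

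**Lower bounds for the greedy rule.** Bhattacharya et al. [2020] obtained $\Omega(\ell\log k)$ from a light point that helps every vertex of a simplex. Grunau et al. [2023a] added a sequence of widely separated scales, with dummy points that compete at each scale. We use both ideas. We realize the scales on a line and relax the acceptance threshold over time. The latter device resembles optimal stopping for expected rank [Chow et al., 1964], and it avoids any loss of $\log M$ factors.

## 3 Problem Statement

Let $X\subset\mathbb R^d$ be a finite multiset with more than $k$ distinct points, and write $|x-y|$ for distance. The cost of a set of centers is the sum, over $X$, of squared distances to the nearest center. Let $\mathrm{OPT}>0$ be the least cost of $k$ centers.

Steps are numbered $t=0,\dots,k-1$. For $t\ge1$, let $R_t(x)$ be the distance from $x$ to the nearest of the first $t$ centers, and set $R_0(x)=\operatorname{diam}X$. Define the cost of a set $S$ and the *gain* of a point $y$ by
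$$
\varphi_t(S)=\sum_{x\in S}R_t(x)^2,\qquad \Delta_t(y)=\sum_{h\in X}\bigl(R_t(h)^2-|h-y|^2\bigr)_+ ,
$$
and put $\varphi_t=\varphi_t(X)$. Each $R_t$ is $1$-Lipschitz, and both $R_t$ and $\Delta_t$ are nonincreasing in $t$.

**Definition 3.1 (Greedy $k$-means++).** At step $t$, draw $\ell$ independent candidates from the distribution $p_t(x)=R_t(x)^2/\varphi_t$. The *winner* $y_t$ is a candidate of largest gain, with ties broken arbitrarily. It becomes a center, so that $\varphi_{t+1}=\varphi_t-\Delta_t(y_t)$.

With our choice of $R_0$, the first step samples uniformly and keeps the candidate of least cost, as usual. We study
$$
\alpha(k,\ell,d)=\sup_{X\subset\mathbb R^d}\ \frac{\mathbb E\,\varphi_k}{\mathrm{OPT}} .
$$

Let $\mathcal F_t$ be the history before step $t$, including all candidates, and let $\pi_t(x)=\mathbb P[y_t=x\mid\mathcal F_t]$. If $F_t$ is the distribution function of one candidate's gain, then
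$$
\ell\,p_t(x)\,F_t\bigl(\Delta_t(x)-\bigr)^{\ell-1}\ \le\ \pi_t(x)\ \le\ \ell\,p_t(x)\,F_t\bigl(\Delta_t(x)\bigr)^{\ell-1}. \tag{1}
$$
Indeed, a candidate wins if all others have smaller gain, and only if none has larger gain. In particular,
$$
\Delta_t(h)>\Delta_t(y)\quad\Longrightarrow\quad \pi_t(y)\,R_t(h)^2\le\pi_t(h)\,R_t(y)^2. \tag{2}
$$

The set $X$ has *doubling dimension* at most $\nu$ if every $S\subseteq X$ can be partitioned into at most $2^\nu$ parts of diameter at most $\frac12\operatorname{diam}S$. A volume argument shows that $\nu=4d$ works in $\mathbb R^d$. We assume $\nu\ge1$ and write
$$
M=\ell(1+\ln k),\qquad D=8^\nu .
$$
The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

## 4 Low Dimension Limits the Cost of Redundant Centers

**Theorem 4.1 (Quadratic upper bound).** If $\ell\ge2$ and $X$ has doubling dimension at most $\nu$, then
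$$
\mathbb E\,\varphi_k\le C^\nu M^2\,\mathrm{OPT}.
$$

The proof uses only the triangle inequality and the doubling property, so it applies in any metric space. We state its components here and prove them in the appendix.

### 4.1 Nearby and Distant Points

The first lemma counts the candidates drawn from a small set that is still far from every center.

**Lemma 4.2 (Candidates from a small set).** Let $s>0$ and $z\in Q\subseteq X$, with $\operatorname{diam}Q\le s$. Then
$$
\mathbb E\sum_{t<k}\frac{\ell\,\varphi_t(Q)}{\varphi_t}\,\mathbf 1\{R_t(z)\ge10s\}\le CM^2 .
$$

The second concerns the distant points that a center at $y$ would help. For $\rho>0$, define
$$
G_t(y,\rho)=\sum_{h:\ \rho\le|h-y|<R_t(h)}R_t(h),\qquad
Z_t(y,\rho)=\bigl(\rho\,G_t(y,\rho)-3D\,\Delta_t(y)\bigr)_+ .
$$
The quantity $G_t$ bounds, up to a factor of two, how quickly the gain from these points can fall when $y$ moves.

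**Lemma 4.3 (Distant points).** For every $y\in X$, every time $s$, and every $\mathcal F_s$-measurable $\rho>0$,
$$
\mathbb E\Bigl[\sum_{s\le t<k}\mathbf 1\{y_t=y\}\,Z_t(y,\rho)\Bigm|\mathcal F_s\Bigr]\le2D\,R_s(y)^2 .
$$

This bound depends on neither $k$ nor $\ell$. A positive $Z_t$ forces some tight group of distant points to have larger gains than $y$. By (2), that group wins at least as often per unit cost, and it stops contributing after its first win.

### 4.2 Charging a Winner to a Losing Candidate

Fix an optimal partition into $k$ clusters. Let $\delta(x)$ be the distance from $x$ to its optimal center, and let $\mathrm{OPT}(K)=\sum_{x\in K}\delta(x)^2$. Put
$$
\eta=\frac1{1000D},\qquad A_t=\frac{\varphi_t}{k-t}.
$$
A point $x$ is *central* at time $t$ if $R_t(x)>0$ and $\delta(x)\le\eta R_t(x)$. Let $w_t(K)$ be the cost of the central points of cluster $K$.

**Definition 4.4 (Cluster states).** Every cluster starts *free* and may later become *marked* or *covered*. Step $t$ is handled as follows.

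1. If $y_t$ is not central, the step is *lost* and no state changes.
2. If $y_t$ is central and its cluster is free, that cluster becomes covered.
3. If $y_t$ is central and its cluster is not free, the step is a *repeat*, with charge $\chi_t=\min\{\Delta_t(y_t),A_t\}$. The cluster becomes or stays covered. If $\Delta_t(y_t)\le A_t$ and some candidate is a central point of a free cluster, the first such candidate is the *witness*, and its cluster becomes marked with *value* $\chi_t$. Otherwise the step is lost.

Every step that is not lost removes one free cluster. A marked cluster is cheap to leave unserved, because the gain of its witness is at most its value. If it later produces a central winner, its value pays for most of the new charge.

To account for the remainder, let $J_{\rm cov}$ be the sum of $\chi_t$ over repeats in covered clusters. Let $J_{\rm mark}$ be the sum of $(\chi_t-v)_+$ over repeats in marked clusters, where $v$ is the value of the winner's cluster. States here are taken just before the step. Put $J=J_{\rm cov}+J_{\rm mark}$. Finally, let $H$ be the sum of $w_{\tau+1}(K)$ over covered clusters $K$, where $\tau$ is the step that covers $K$.

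**Proposition 4.5 (Covered clusters).** $\ \mathbb E[H+J_{\rm cov}]\le C^\nu M^2\,\mathrm{OPT}$.

**Proposition 4.6 (Marked clusters).** $\ \mathbb EJ_{\rm mark}\le\frac12\mathbb EJ+CD^2M^2\,\mathrm{OPT}$.

**Proposition 4.7 (Final cost).** If $\ell\ge2$, then $\ \mathbb E\varphi_k\le C\bigl(\mathbb EH+\mathbb EJ+D^2M\,\mathrm{OPT}\bigr)$.

Since $J\le\varphi_0$ is bounded, Propositions 4.5 and 4.6 give $\mathbb EJ\le C^\nu M^2\,\mathrm{OPT}$. Proposition 4.7 then proves Theorem 4.1.

## 5 The Quadratic Loss Occurs on the Line

**Theorem 5.1 (Lower bound in every dimension).** For all $d\ge1$ and $2\le\ell\le k^{0.1}$, there is a finite multiset $X\subset\mathbb R^d$ such that, under any tie-breaking rule, with probability at least $1/2$,
$$
\varphi_k\ge c\,M^2\min\{M,e^{d/32}\}\,\mathrm{OPT}.
$$

The instance contains a heavy point and a neighbor that is lighter by a factor of order $M^2$. Centers approach the pair through $\Theta(M)$ scales, and the pair supplies $\Theta(M)$ candidates at each scale. Dummy points beat the heavy point but lose to the light one, so the light point is likely to become a center. In higher dimension, additional points then make the heavy point a winner as well, which leaves a more expensive point unserved.

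Theorem 1.1 of Grunau et al. [2023a] states that $\mathbb E\varphi_k=O(\ell^3\log^3k)\,\mathrm{OPT}$ in every dimension. Combining it with Theorems 4.1 and 5.1 gives the following.

**Corollary 5.2 (Dependence on dimension).** For all $d\ge1$ and $2\le\ell\le k^{0.1}$,
$$
c\,M^2\min\{M,e^{d/32}\}\ \le\ \alpha(k,\ell,d)\ \le\ C\,M^2\min\{M,C^d\}.
$$
In particular, $\alpha(k,\ell,d)=\Theta(\ell^2\log^2k)$ for every fixed $d$. Dimension of order $\log M$ is necessary and sufficient for a ratio of order $M^3$.

## 6 Discussion and Limitations

**Low dimension does not restore the guarantee of plain sampling.** Even on the line, the worst case with two candidates is $\Theta(\log^2k)$, while one candidate guarantees $O(\log k)$.

**The losing candidates matter.** Bounding the winner's distribution by $\ell p_t$ discards the fact that the winner beat an independent sample. Our analysis uses that sample to find a cheap cluster. No suitable sample exists only if all candidates fall in one exceptional set. For $\ell\ge2$, the resulting loss can be summed without a logarithm.

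**Limitations.** We do not determine the base of the exponential in $d$, and our constants are too large for numerical use. The lower bound assumes $\ell\le k^{0.1}$, as does that of Grunau et al. [2023a], and it uses very large multiplicities and distance ratios. It concerns the seeding and does not address what subsequent Lloyd iterations can repair.

## 7 Conclusion

For $2\le\ell\le k^{0.1}$, greedy $k$-means++ has approximation ratio $\Theta(\ell^2\log^2k)$ in every fixed dimension. Poor first centers cause this loss already on the line. Redundant centers multiply it by a factor that grows exponentially with the dimension and saturates at order $\ell\log k$.

## References

- D. Arthur and S. Vassilvitskii. $k$-means++: The advantages of careful seeding. *SODA*, 2007.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- A. Bhattacharya, J. Eube, H. Röglin, and M. Schmidt. Noisy, greedy and not so greedy $k$-means++. *ESA*, 2020.
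- A. Bhattacharya, R. Jaiswal, and N. Ailon. Tight lower bound instances for $k$-means++ in two dimensions. *Theoretical Computer Science*, 2016.
- T. Brunsch and H. Röglin. A bad instance for $k$-means++. *Theoretical Computer Science*, 2013.
- Y. S. Chow, S. Moriguti, H. Robbins, and S. M. Samuels. Optimal selection based on relative rank. *Israel Journal of Mathematics*, 1964.
- S. Dasgupta. Algorithms for $k$-means clustering. Lecture notes, 2013.
- C. Grunau, A. A. Özüdoğru, V. Rozhoň, and J. Tětek. A nearly tight analysis of greedy $k$-means++. *SODA*, 2023a. arXiv:2207.07949.
- C. Grunau, A. A. Özüdoğru, and V. Rozhoň. Noisy $k$-means++ revisited. arXiv:2307.13685, 2023b.
- K. Makarychev, A. Reddy, and L. Shan. Improved guarantees for $k$-means++ and $k$-means++ parallel. *NeurIPS*, 2020.
- F. Pedregosa et al. Scikit-learn: Machine learning in Python. *JMLR*, 2011.
- A. Reddy. The exact approximation ratio of $k$-means++. arXiv:2611.14573, 2026.
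- P. Shah. Noisy $k$-means++ is not too noisy. arXiv:2608.02318, 2026.

## A Proofs for the Upper Bound

### A.1 Proof of Lemma 4.2

Consider only the times $t<k$ with $R_t(z)\ge10s$, which form an initial segment. Let
$$
N_t=\{h\in X:|h-z|\le R_t(z)/10\}\supseteq Q .
$$
These sets shrink with $t$. Every $h\in N_t$ satisfies
$$
0.81R_t(z)^2\le R_t(h)^2\le1.21R_t(z)^2,\qquad \Delta_t(h)\ge(0.81-0.04)\,|N_t|\,R_t(z)^2. \tag{3}
$$

For a power of two $n$, call the times with $n\le|N_t|<2n$ an *epoch*, and put $e_t=\ell nR_t(z)^2/\varphi_t$ at these times. The summand in the lemma is at most $1.21(|Q|/n)e_t$. Only values $n>|Q|/2$ occur, and $|Q|/n$ sums to at most $4$ over them. It therefore suffices to prove $\mathbb E\sum e_t\le CM^2$ for one epoch.

Divide the epoch into consecutive *phases*. A phase that starts at time $\tau$, with $R=R_\tau(z)$, continues while $R_t(z)>R/10$.

**One phase.** Condition on $\mathcal F_\tau$ and set $a=nR^2/200$. During the phase, $e_t\le200\ell a/\varphi_t$, and every point of $N_t$ has gain greater than $a$ by (3). Let $P_t=\mathbb P[\Delta_t(y_t)>a\mid\mathcal F_t]$.

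Among the steps whose winner has gain greater than $a$, the $j$th from last has $\varphi_t\ge ja$. Hence the times with $P_t\ge1/2$ contribute, in expectation, at most
$$
400\,\ell\ \mathbb E\sum_{t\ge\tau}\frac a{\varphi_t}\mathbf 1\{\Delta_t(y_t)>a\}\le400M .
$$
If $P_t<1/2$, then $F_t(a)^{\ell-1}>1/2$, so (1) and (3) give $\pi_t(N_t)\ge0.4e_t$. A winner in $N_t$ ends the phase, so these times contribute at most $2.5$. The expected sum of $e_t$ over the phase is thus at most $405M$.

**The number of phases.** For $h\in N_\tau$ and $t$ in the phase, $R_t(h)\le2R_t(z)$, so $\pi_t(h)\le4e_t/n$. Thus $h$ wins during the phase with probability at most $1620M/n$.

List $N_\tau$ in order of decreasing distance from $z$, and let $j=\lfloor n/(3240M)\rfloor$. With probability at least $1/2$, none of the first $j$ points wins during the phase. Call the phase successful in that case.

If another phase follows in the same epoch, the last winner $y$ lies in $N_\tau$, and the new value of $R_t(z)$ is $|y-z|>0$. The new set $N_t$ then excludes $y$ and every point listed before it. So a successful phase either is the last of the epoch or decreases $|N_t|$ by at least $j+1>n/(3240M)$.

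There are therefore at most $3240M+1$ successful phases, and the expected number of phases is at most twice that. Multiplying by $405M$ proves the lemma. ∎

**A consequence.** For $x\in X$ and $r>0$, define
$$
S_t(x,r)=\bigl\{h\in X:\ |h-x|\le26Dr,\ \ R_t(h)\ge\tfrac12\max\{r,|h-x|\}\bigr\}.
$$
Then
$$
\mathbb E\sum_{t<k}\pi_t(x)\,|S_t(x,r)|\le C^\nu M^2. \tag{4}
$$
To see this, note that $h\in S_t(x,r)$ implies $R_t(x)\le3R_t(h)$. By (1), the summand is at most $9\ell\varphi_t(S_t(x,r))/\varphi_t$.

Let shell $0$ be $\{|h-x|\le2r\}$, and let shell $i\ge1$ be $\{2^ir<|h-x|\le2^{i+1}r\}$. Only $O(\nu)$ shells are needed. Partition shell $i$ into at most $128^\nu$ cells of diameter at most $s=2^ir/32$. If a cell meets $S_t(x,r)$, all its points are such that $R_t\ge15s$. Applying Lemma 4.2 to each cell gives (4).

### A.2 Proof of Lemma 4.3

Condition on $\mathcal F_s$. For each $i\ge0$, partition $\{h\in X:2^i\rho\le|h-y|<2^{i+1}\rho\}$ into at most $D$ cells of diameter at most $2^{i-1}\rho$. For a cell $Q$, write $i(Q)$ for its index and put
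$$
Q_t=\{h\in Q:R_t(h)>|h-y|\}.
$$
Points of $Q_t$ have $R_t(h)>2^{i(Q)}\rho$. Consequently
$$
\rho\,G_t(y,\rho)\le\sum_Q2^{-i(Q)}\varphi_t(Q_t),\qquad\text{and}\qquad \Delta_t(h)\ge\tfrac34\varphi_t(Q_t)\ \text{ for } h\in Q_t .
$$

Call $Q$ dominant at time $t$ if $\frac34\varphi_t(Q_t)>\Delta_t(y)$. Since $\sum_Q2^{-i(Q)}\le2D$, the other cells contribute at most $3D\Delta_t(y)$ to the first sum. For a dominant cell, (2) gives $\pi_t(y)\varphi_t(Q_t)\le R_t(y)^2\pi_t(Q_t)$. Hence, for $t\ge s$,
$$
\pi_t(y)\,Z_t(y,\rho)\le R_s(y)^2\sum_Q2^{-i(Q)}\pi_t(Q_t).
$$
Once a point of $Q$ wins, $Q_t$ is empty at all later times. Thus $\mathbb E\sum_{t\ge s}\pi_t(Q_t)\le1$, and summing over cells proves the lemma. ∎

### A.3 Facts about Central Points

The set of central points shrinks with time, so $w_t(K)$ is nonincreasing. Noncentral points have total cost at most $\eta^{-2}\mathrm{OPT}$.

Let $x,y\in K$ be central at time $t$. Then
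$$
|R_t(x)-R_t(y)|\le|x-y|\le\eta\bigl(R_t(x)+R_t(y)\bigr).
$$
Writing $n_t(K)$ for the number of central points of $K$, we deduce
$$
R_t(y)\le1.01R_t(x),\qquad |x-y|\le3\eta R_t(x),\qquad n_t(K)R_t(x)^2\le2w_t(K)\le4\Delta_t(x). \tag{5}
$$

Let $J_t$ be the part of $J$ incurred before step $t$. We have
$$
\sum_{K\text{ marked at time }t}\operatorname{value}(K)\ +\sum_{\text{lost repeats }s<t}\chi_s\ \le\ J_t. \tag{6}
$$
Indeed, a repeat changes the left side by $\chi_t-v$, where $v$ is the value of the winner's cluster if it is marked and zero otherwise. No other step changes it.

The gain of a witness is at most the gain of the winner, which is the value assigned. By (5) and (6),
$$
\sum_{K\text{ marked at time }t}w_t(K)\le2J_t. \tag{7}
$$

Finally, put $f_t(x)=\delta(x)/R_t(x)$ when $R_t(x)>0$. Since $\sum_xp_t(x)f_t(x)^2\le\mathrm{OPT}/\varphi_t$,
$$
\mathbb E\sum_{t<k}\ \sum_{\text{candidates }x\text{ at step }t}f_t(x)^2A_t\ \le\ \sum_{t<k}\frac{\ell\,\mathrm{OPT}}{k-t}\ \le\ M\,\mathrm{OPT}. \tag{8}
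$$

### A.4 Proof of Proposition 4.5

Suppose that $K$ becomes covered at step $\tau$ with winner $x$. Put $r=\delta(x)$ and condition on $\mathcal F_{\tau+1}$. If $y\in K$ is central at a time $t>\tau$, then $R_t(y)\le|y-x|\le r+\eta R_t(y)$. Hence
$$
R_t(y)\le|y-x|\le2r .
$$
If $r=0$, there is no such $y$ and $K$ contributes nothing. Otherwise put $\rho=24Dr$ and $S=S_\tau(x,r)$.

A point $h$ contributes at most $2R_t(h)R_t(y)\le4rR_t(h)$ to $\Delta_t(y)$. So the points with $|h-y|\ge\rho$ contribute at most
$$
4r\,G_t(y,\rho)\le\tfrac12\Delta_t(y)+\frac{Z_t(y,\rho)}{6D}.
$$

We claim that every other contributing point $h$ belongs to $S$. First, $|h-x|\le\rho+2r\le26Dr$. If $|h-x|\le4r$, then $R_\tau(h)\ge996r$, because $x$ was central at time $\tau$. If $|h-x|>4r$, then $R_\tau(h)\ge R_t(h)>|h-y|\ge|h-x|/2$. This proves the claim. The first case also shows that $y\in S$, so $w_{\tau+1}(K)\le4r^2|S|$.

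It follows that each later repeat in $K$ satisfies
$$
\chi_t\le\Delta_t(y_t)\le2\bigl(\varphi_t(S)-\varphi_{t+1}(S)\bigr)+\frac{Z_t(y_t,\rho)}{3D}.
$$
The first terms sum to at most $2\varphi_{\tau+1}(S)\le2(26Dr)^2|S|$. For the second terms, apply Lemma 4.3 to each point of $K$ that is central at time $\tau+1$. Their expected sum is at most $w_{\tau+1}(K)$.

The conditional expected contribution of $K$ to $H+J_{\rm cov}$ is therefore at most $CD^2r^2|S|$. Summing over the possible winners and times, and using (4), we obtain
$$
\mathbb E[H+J_{\rm cov}]\le CD^2\sum_{x:\,\delta(x)>0}\delta(x)^2\ \mathbb E\sum_{t<k}\pi_t(x)\,|S_t(x,\delta(x))|\le C^\nu M^2\,\mathrm{OPT}. \qquad ∎
$$

### A.5 Proof of Proposition 4.6

A cluster is marked at most once and has at most one repeat while marked. Suppose that $K$ is marked at step $\tau$ with witness $x$ and value $v$, so that
$$
\Delta_\tau(x)\le v\le A_\tau .
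$$
Put $R=R_\tau(x)$ and $\rho=R/4$. Let $y\in K$ be central at a time $t>\tau$. It was also central at time $\tau$, so $\varepsilon=|x-y|$ satisfies $\varepsilon\le3\eta R$.

**Comparing the gains of $x$ and $y$.** The function $s\mapsto(R_t(h)^2-s^2)_+$ is $2R_t(h)$-Lipschitz. Since $\Delta_t(x)\le v$,
$$
\Delta_t(y)-v\le2\varepsilon\sum_{h:\ |h-y|<R_t(h)}R_t(h).
$$
If $|h-y|<\rho$, then $|h-x|\le0.26R$. Such a point has $R_t(h)\le1.26R$, and it contributed at least $(0.74^2-0.26^2)R^2=0.48R^2$ to $\Delta_\tau(x)$. There are thus at most $v/(0.48R^2)$ such points. The remaining terms form $G_t(y,\rho)$. Writing $Z=Z_t(y,\rho)$, we get
$$
\Delta_t(y)-v\le\frac\varepsilon R\bigl(6v+24D\Delta_t(y)+8Z\bigr).
$$
As $24D\varepsilon/R\le1/2$, this implies $\Delta_t(y)-v\le(\varepsilon/R)(60Dv+16Z)$. If $y$ wins at step $t$, then also $\chi_t\le A_t$, so
$$
(\chi_t-v)_+\le60D\,\frac\varepsilon R\,v\,\mathbf 1\{v\le A_t\}+16\,\frac\varepsilon R\,Z. \tag{9}
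$$

**Summing the errors.** Let $\theta=1/(3000M)$. We use the inequality $ab\le\theta a^2+b^2/\theta$.

By (5), $\varepsilon/R\le(\delta(x)+\delta(y))/R\le f_\tau(x)+2f_t(y)$. Hence the first term of (9) is at most
$$
180\,\theta v+\frac{120D^2}\theta\bigl(f_\tau(x)^2A_\tau+f_t(y)^2A_t\bigr).
$$

For the second term, apply Lemma 4.3 at time $\tau+1$ to each $y\in K$ that was central at time $\tau$. By (5), $R_\tau(y)\le1.01R$ and $n_\tau(K)R^2\le4v$. The conditional expectation of this term is therefore at most
$$
33D\sum_yR\bigl(\delta(x)+\delta(y)\bigr)\le264\,\theta v+\frac{33D^2}\theta\bigl(4f_\tau(x)^2A_\tau+\mathrm{OPT}(K)\bigr).
$$

Let $V$ be the sum of all values ever assigned. Witnesses and winners are candidates, so (8) yields
$$
\mathbb EJ_{\rm mark}\le444\,\theta\,\mathbb EV+CD^2M^2\,\mathrm{OPT}. \tag{10}
$$

It remains to bound $V$. It is at most $J_{\rm cov}$ plus the sum of $A_t$ over repeats in marked clusters. By (1) and (7), such a repeat occurs at step $t$ with conditional probability at most $2\ell J_t/\varphi_t$. Thus
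$$
\mathbb EV\le\mathbb EJ+\sum_{t<k}\frac{2\ell\,\mathbb EJ_t}{k-t}\le3M\,\mathbb EJ .
$$
Substituting in (10) proves the proposition. ∎

### A.6 Proof of Proposition 4.7

Let $m_t$ be the number of lost steps before $t$. The number of free clusters is $u_t=k-t+m_t$. Define
$$
B_t=\varphi_t-\sum_{K\text{ free}}w_t(K)+6\,\mathrm{OPT},\qquad B=(\eta^{-2}+6)\,\mathrm{OPT}+H+2J .
$$
By (7) and the definition of $H$, we have $B_t\le B$ for all $t$.

**Expected progress.** Fix a cluster $K$, put $w=w_t(K)$, and let $y,h$ range over its central points. By (5),
$$
\sum_yR_t(y)^2\Delta_t(y)\ge\sum_{y,h}R_t(y)^2\bigl(R_t(h)^2-2\delta(y)^2-2\delta(h)^2\bigr)\ge w\bigl(w-6\,\mathrm{OPT}(K)\bigr).
$$
The left side is nonnegative, so it is at least $(w-6\,\mathrm{OPT}(K))_+^2$. The winner gains at least as much as the first candidate. Cauchy–Schwarz over the free clusters now gives
$$
\mathbb E[\varphi_t-\varphi_{t+1}\mid\mathcal F_t]\ge\frac{(\varphi_t-B_t)_+^2}{u_t\varphi_t}\ge\frac{\varphi_t-2B_t}{u_t}. \tag{11}
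$$

**The potential.** Let $\Psi_t=m_t\varphi_t/u_t$. Here and below, a fraction with numerator $m_t=0$ is zero. Let $\sigma$ be the first time with $\varphi_t\le4B_t$, or $k$ if there is none.

If $\varphi_k>4B_k$, some cluster is free at the end, so $u_k=m_k\ge1$ and $\Psi_k=\varphi_k$. In all cases, therefore,
$$
\varphi_k\le4B+\Psi_\sigma .
$$
For $t<k$ we have
$$
\Psi_{t+1}\le\frac{m_t}{u_t-1}\varphi_{t+1}+\mathbf 1\{t\text{ is lost}\}\frac{\varphi_t}{u_t}.
$$
Using (11) and $\Psi_0=0$, we obtain
$$
\mathbb E\Psi_\sigma\le\mathbb E\sum_{t<\sigma}\frac{2B\,m_t}{u_t(u_t-1)}+\mathbb E\sum_{t<\sigma}\mathbf 1\{t\text{ is lost}\}\frac{\varphi_t}{u_t}. \tag{12}
$$

The times $t<k$ with $m_t\le k-t$ form an initial segment. Let $r$ be the value of $k-t$ at its end. On this segment, $m_t/(u_t(u_t-1))\le r/(k-t)^2$, and these terms sum to at most $2$. At each of the remaining $r-1$ times, $m_t\ge r$ and the fraction is at most $1/r$. The first term of (12) is thus at most $6\,\mathbb EB$.

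**Lost steps.** Note that $\varphi_t/u_t\le A_t$. Every lost step is of one of three kinds.

- *The winner is not central.* This has conditional probability at most $\ell\eta^{-2}\mathrm{OPT}/\varphi_t$. These steps contribute at most $\eta^{-2}M\,\mathrm{OPT}$ to (12).
- *The step is a repeat with $\Delta_t(y_t)>A_t$.* Then $A_t=\chi_t$, so these steps contribute at most $\mathbb EJ$ by (6).
- *No candidate is a central point of a free cluster.* For $t<\sigma$ this has conditional probability at most $(B_t/\varphi_t)^\ell\le(B_t/\varphi_t)^2$. Also, (11) gives $\varphi_t/u_t\le2\,\mathbb E[\varphi_t-\varphi_{t+1}\mid\mathcal F_t]$. These steps contribute at most
$$
2\,\mathbb E\sum_{t<\sigma}\frac{B_t^2}{\varphi_t^2}(\varphi_t-\varphi_{t+1})\le2\,\mathbb E\int_0^\infty\min\Bigl\{1,\frac{B^2}{s^2}\Bigr\}\,ds=4\,\mathbb EB .
$$

Altogether, $\mathbb E\varphi_k\le14\,\mathbb EB+\mathbb EJ+\eta^{-2}M\,\mathrm{OPT}$, which proves the proposition. ∎

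## B Proof of Theorem 5.1

Put
$$
T=\Bigl\lfloor\frac{\ell\ln k}{1200}\Bigr\rfloor,\qquad \kappa=\min\Bigl\{T,\Bigl\lfloor\frac{e^{(d-1)/32}}{16}\Bigr\rfloor\Bigr\}.
$$
We may assume that $T$ exceeds a large absolute constant, since otherwise $\varphi_k\ge\mathrm{OPT}$ suffices. Then $k$ is large as well. We prove a ratio of at least $T^2\max\{1,\kappa\}/20$, which implies the theorem.

We use $k+1$ distinct points with positive rational weights. Clearing denominators gives a multiset. Each step opens a new point, so exactly one point is left unopened. Throughout, $o(\cdot)$ and $O(\cdot)$ refer to an integer parameter $\Lambda\to\infty$, with $k,\ell,d$ fixed.

### B.1 The Instance

Identify $\mathbb R$ with the first coordinate axis, and let $L_j=\Lambda^{8^j}$. The main points on the axis are as follows.

| Point | Position | Weight |
|---|---|---|
| heavy point $z$ | $0$ | $T$ |
| light point $b$ | $-1$ | $20/T$ |
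| $x_j$, for $1\le j<T$ | $L_j$ | $1$ |
| $h_j$, for $1\le j\le T$ | $-L_j^{3/2}$ | $L_j^{-5/4}$ |
| $a_j$, for $1\le j\le T$ | $-2L_j^{3/2}$ | $L_j^{-3/4}$ |

The points $x_j,h_j,a_j$ have *level* $j$.

**Posts and dummies.** There is a *post* at $x_T=L_T$, and there are further posts at distinct positive multiples of $L_T^2$. Each *dummy* lies at distance $1$ from its own one of these further posts.

Every level $j$ with $T/2<j\le T$ has $\lfloor\sqrt k\rfloor$ dummies. Their weights are of order $L_j^2$ and are specified in B.2.

The common weight of the posts is chosen last. We take it so large that, with probability $1-o(1)$, all posts are opened before any other point. After that, an unopened dummy has cost and gain equal to its weight, and it does not interact with other points.

**Satellites.** If $\kappa\ge1$, choose $16\kappa$ unit vectors $v$ orthogonal to the axis, with pairwise inner products at most $1/4$. They exist because a cap $\{u:\langle u,v\rangle\ge1/4\}$ of the unit sphere in $\mathbb R^{d-1}$ has measure at most $e^{-(d-1)/32}$ [Ball, 1997, Lemma 2.2], and the caps of a maximal family cover the sphere.

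With $\rho=4\kappa$, place a *satellite* of weight $\kappa T/\rho^2$ at each point $\rho(e_1+2v)$. Also add $\lfloor\sqrt k\rfloor$ dummies of level $0$ and weight $7\kappa T$. If $\kappa=0$, as happens on the line, omit the satellites and these dummies.

Fewer than $k$ points have been used. Add posts until there are $k+1$. Opening all points except $b$ shows that
$$
\mathrm{OPT}\le20/T. \tag{13}
$$

**Phases.** For $T/2<j\le T$, *phase $j$* starts when the open points are exactly the posts, $x_j$, $a_j$, and all points of level above $j$. It ends when a point other than a level-$j$ dummy wins.

The *isolated cost* of a point is its weight times its squared distance to the nearest other point. This is a lower bound on its cost while it is unopened.

Suppose that the posts and $x_j$ are open. The point $a_j$ and all points of level above $j$ have isolated cost at least $L_j^{9/4}$. All other points have total cost $O(L_j^2)$. With probability $1-o(1)$, therefore, every candidate belongs to the first set until that set is exhausted. Hence phase $T$ starts after the posts and $a_T$ are opened. Likewise, if $x_i$ with $i>T/2$ ends a phase, then phase $i$ follows.

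### B.2 Gains within a Phase

In phase $j$, call $b,z,x_1,\dots,x_{j-1}$ and the satellites the *inner points*. Their total weight $W$ lies in $[T,3T]$.

The inner points and the points $h_i,a_i$ with $i<j$ lie within $o(L_j)$ of the origin. They are all served by $x_j$, and all would switch to any newly opened inner point. Their total weight is $W+o(1)$, and their weighted sum is $L_{j-1}(e_1+o(1))$.

The only other point that an inner point can help is $h_j$. It is served by $a_j$ and is equidistant from $a_j$ and the origin. It therefore contributes only to the gain of $b$, by the amount
$$
L_j^{-5/4}\bigl(2L_j^{3/2}-1\bigr)=(2+o(1))L_{j-1}^2 .
$$

Expanding the squares gives
$$
\Delta(y)-\Delta(z)=
\begin{cases}
(2+o(1))L_{j-1}^2,&y=b,\\
(2+o(1))L_iL_{j-1},&y=x_i,\ i\le j-2,\\
O(L_{j-1}),&y\text{ a satellite},\\
(2-W+o(1))L_{j-1}^2,&y=x_{j-1}.
\end{cases}
$$
In order of decreasing gain, the inner points are thus $b,x_{j-2},x_{j-3},\dots,x_1$, followed by the rest. All these gains equal $(1+o(1))WL_j^2$ and stay fixed during the phase.

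Let $G=\lfloor\log_4(T/4)\rfloor$, and cut this ordering into consecutive groups:

- group $-1$ is $\{b\}$;
- group $g$, for $0\le g\le G$, consists of the next $4^g$ points;
- group $G+1$ contains the remaining inner points.

Groups $0,\dots,G$ contain at most $T/3$ points, so all of these have the form $x_i$ with $i\le j-2$. For $-1\le g\le G+1$, set
$$
\gamma_g=\frac{2^{-g}\ln k}8,\qquad n_g=\bigl\lfloor k^{1/4}e^{\gamma_g}\bigr\rfloor,\qquad n_g'=\bigl\lceil k^{1/4}e^{3\gamma_g/4}\bigr\rceil .
$$
Choose the weights of the $n_{-1}=\lfloor\sqrt k\rfloor$ level-$j$ dummies in the gaps between the gains of consecutive groups. Do this so that group $g$ beats exactly $n_g$ dummies for $-1\le g\le G$, and group $G+1$ beats none.

For $g\le G$ we have $\gamma_g\ge T^{-1/2}$, which is much larger than the rounding scale $k^{-1/4}$. Hence
$$
\sum_{n=n_g'+1}^{n_g}\frac1{n+1}\ge\frac{\gamma_g}5,\qquad \frac{n_{g+1}+1}{n_g'}\le e^{-\gamma_g/5},\qquad \ell\gamma_g\ge150\cdot2^{-g}T. \tag{14}
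$$

Divide all costs by $WL_j^2$ and let $\Lambda\to\infty$. Each remaining level-$j$ dummy then has mass $1$. An inner point has mass equal to its weight divided by $W$, and all other points have mass $0$. We analyze sampling from these limiting masses, with the gain order above. As there are only $k$ steps, this changes probabilities by $o(1)$.

### B.3 The Light Point Wins

Fix $-1\le g\le G$. Consider the set consisting of groups $g,\dots,G+1$ and the $n_g$ dummies that group $g$ beats. Call a step of the phase *restricted* if all its candidates lie in this set.

Only a restricted step can have its winner in the set. Given that a step is restricted, its candidates are independent samples from the remaining points of the set, in proportion to mass. Each restricted step either ends the phase or removes one of these $n_g$ dummies.

Suppose that $n$ of them remain. For a group numbered above $g$ to win, one candidate must come from such a group. All other candidates must come from such groups or from the lowest $n_{g+1}$ dummies. By (14), the probability that this happens for some $n>n_g'$ is at most
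$$
\sum_{n>n_g'}\frac\ell n\Bigl(\frac{n_{g+1}+1}n\Bigr)^{\ell-1}\le2e^{-\ell\gamma_g/10}\le2e^{-15\cdot2^{-g}T}. \tag{15}
$$

**A phase uses few levels.** Let $0\le g\le G$. Group $g$ has mass at least $4^g/(3T)$, and it wins any restricted step in which it is sampled. The probability that it is missed at all of $n=n_g,\dots,n_g'+1$ is at most
$$
\exp\Bigl(-\frac{4^g}{3T}\cdot\frac{\ell\gamma_g}5\Bigr)\le e^{-10\cdot2^g}.
$$
Together with (15) and $T\ge4^{g+1}$, this gives
$$
\mathbb P[\text{a group numbered above }g\text{ ends the phase}]\le2e^{-10\cdot2^g}. \tag{16}
$$
In particular, group $G+1$ ends the phase with probability at most $2e^{-2\sqrt T}$.

A winner from group $g\in\{0,\dots,G\}$ lowers the level by at most $2\cdot4^g$. Counting the decrease as zero in the other cases, its expectation is at most
$$
2+\sum_{g\ge0}2\cdot4^{g+1}\cdot2e^{-10\cdot2^g}\le3 .
$$

**Each phase gives $b$ a chance.** Take $g=-1$, so that every step is restricted, and let $q$ be the probability that $b$ ends the phase. Suppose that $q\le1/4$. By (15), each dummy count $n$ with $n_{-1}'<n\le n_{-1}$ is then reached with probability at least $1/2$.

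At that count, $b$ is sampled with probability at least $10\ell/(3T^2(n+1))$, and it wins whenever it is sampled. By (14),
$$
q\ge\frac{\ell\gamma_{-1}}{3T^2}\ge\frac{100}T .
$$
The bound $q\ge100/T$ also holds if $q>1/4$, since $T$ is large.

**Combining the phases.** Follow the run for at most $P=\lfloor T/60\rfloor$ phases. Stop when $b$ wins, when group $G+1$ wins, or when the level falls to $T/2$ or below.

- By Markov's inequality, the level falls that far with probability at most $3P/(T/2)\le0.1$.
- Group $G+1$ wins with probability at most $2Te^{-2\sqrt T}\le0.01$.
- All $P$ phases finish without $b$ winning with probability at most $(1-100/T)^P\le0.21$.

Thus $b$ becomes a center with probability at least $2/3$ when $\Lambda$ is large.

### B.4 The Final Cost

Suppose that $b$ has won. Every point other than $b$ has isolated cost at least $T$, so $\varphi_k\ge T$. By (13), the ratio is at least $T^2/20$. This settles the case $\kappa=0$.

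Now let $\kappa\ge1$. The isolated costs of all points of positive level tend to infinity with $\Lambda$, while the remaining costs are bounded. With probability $1-o(1)$, the run therefore reaches the state in which only $z$, the satellites and the level-$0$ dummies are unopened.

In this state, $b$ serves $z$ and the satellites. A satellite has squared distance $5\rho^2+2\rho+1\le6\rho^2$ from $b$, and at least $6\rho^2$ from every other satellite. Its gain is therefore its own cost, which is at most $6\kappa T$. A dummy has gain $7\kappa T$. The gain of $z$ is
$$
T+16\kappa\cdot\frac{\kappa T}{\rho^2}(2\rho+1)>8\kappa T .
$$
So $z$ beats the dummies, which beat the satellites.

Follow the steps at which $n>k^{1/4}$ dummies remain, until a point other than a dummy wins. The satellites and $z$ together cost at most as much as $14\kappa$ dummies. Since $\kappa\le k^{0.1}\ln k$, a satellite wins with probability at most
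$$
\sum_{n>k^{1/4}}\Bigl(\frac{14\kappa}n\Bigr)^2\le0.01 .
$$
Each candidate equals $z$ with probability at least $1/(8\kappa n)$. The probability that all these steps pass without sampling $z$ is thus at most
$$
\exp\Bigl(-\frac{\ell\ln k}{40\kappa}\Bigr)\le e^{-30}.
$$

With overall probability at least $1/2$, both $b$ and $z$ therefore become centers. Every other point has isolated cost at least $5\kappa T$, and one of them is left unopened. By (13), the ratio is at least $\kappa T^2/4$, which completes the proof. ∎
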